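# Joint Estimation of Expected Shortfall at Two Levels: The Optimal Second-Order Gain for Independent Losses

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how much any estimator can improve on the sample expected shortfall. The losses are independent, with a bounded fourth moment. Near each value at risk their density is bounded above and below and has smoothness $\beta$ in $L^q$, where $1\le q\le\infty$ and $1<\beta<2+1/q$. At one confidence level, no estimator lowers the mean square error uniformly by more than $O(n^{-2})$. At two or more levels, the largest uniform reduction of the summed mean square error has exact order $n^{\kappa-2}$, where $\kappa=2(\beta-1)/(2\beta+1+3/q)$. A single estimator attains this order without knowing $\beta$ or $q$, and it loses at most $O(n^{-2})$ if smoothness is replaced by an arbitrary modulus of continuity. For $\beta<1$ the reduction is $O(n^{-2})$ at any fixed number of levels.

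Key Words: Adaptive estimation; Deficiency; Risk measures; Smoothing bandwidth; Stein effect; Value at risk.

## 1. INTRODUCTION

Expected shortfall (ES), the mean loss beyond the value at risk (VaR), is a standard measure of tail risk. It is often reported at several confidence levels at once. The empirical study of Chen (2004), for example, uses twenty.

Let $Y_1,\dots,Y_n$ be losses with distribution function $F$ and density $f$, and fix $1>p_1>\dots>p_d>0$. The VaR and the ES at level $1-p_j$ are
$$\nu_j=\inf\{x:F(x)\ge 1-p_j\},\qquad \mu_j=E(Y_1\mid Y_1>\nu_j).$$
The sample ES $\hat\mu_j$ is the average of the $\lceil np_j\rceil$ largest losses. We judge a competitor $T=(T_1,\dots,T_d)$ by its *gain*
$$G_f(T)=n^2\sum_{j=1}^d\{E(\hat\mu_j-\mu_j)^2-E(T_j-\mu_j)^2\}.\tag{1}$$
One more observation lowers the leading term of the mean square error by order $n^{-2}$. Up to a constant factor, the gain can therefore be read as a number of observations saved (Hodges and Lehmann, 1970).

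Smoothing is known to improve the sample VaR (Falk, 1984; Chen and Tang, 2005). Scaillet (2004) introduced a kernel estimator of ES. For densities with two derivatives, Chen (2004) proposed a version with two bandwidths $b$ and $h$ and reported a gain of order $n^{2/3}$. That conclusion requires the square bracket in his equation (11) to be positive. For the Gaussian kernel the bracket equals $(b+h)/(2\sqrt\pi)-\{(b^2+h^2)/(2\pi)\}^{1/2}$, which is negative for $b\ne h$. The published version (Chen, 2008) concludes that kernel smoothing does not improve the sample ES. Later work treats bias correction (Yu, Ally, Yang and Hand, 2010) and optimal deviation bounds (Bartl and Eckstein, 2024). These papers do not determine the largest possible gain.

The closest results on all estimators concern other problems. Golubev and Levit (1996) found the second-order minimax risk for a distribution function under integrated loss. Dalalyan, Golubev and Tsybakov (2006) found it for a shift parameter, and Dalalyan (2007) attained it adaptively by Stein shrinkage.

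We show that for ES the answer depends on the number of levels. Consider independent losses whose density satisfies Condition (i) of Section 3 and has smoothness $\beta\in(1,2+1/q)$ in $L^q$. Each $\hat\mu_j$ alone can be uniformly improved by only a bounded number of observations. Two of them together can be improved by a power of $n$, and we find that power.

This resembles the effect of James and Stein (1961). Such effects do occur with two parameters (Berger, 1980), but in regular parametric models they are uniformly worth a bounded number of observations. The present effect comes from a feature that Chen (2004) stressed: ES is built on a threshold that is itself unknown.

Section 2 constructs the estimator, Section 3 states the bounds, and Section 4 identifies the bandwidths that produce the gain. The appendix contains the proofs of the theorems.

## 2. NONPARAMETRIC ESTIMATORS

Let $d\ge2$. The construction has four positive tuning constants $\bar e,\epsilon,\lambda,c_0$. Let $\hat\nu_j$ be the $\lceil np_j\rceil$-th largest loss. We estimate the mean excess $e_j=\mu_j-\nu_j$ by $\hat e_j=\min(\hat\mu_j-\hat\nu_j,\bar e)$.

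Put $n_1=\lfloor n/2\rfloor$ and $m=n-n_1$. Let $\tilde\nu$ be the $\lceil n_1p_1\rceil$-th largest of the first $n_1$ losses. Let $r$ take the values $-1,3,-3,1$ on $(-3,-2],(-2,-1],(-1,0],(0,1]$ respectively, and vanish elsewhere. From the last $m$ losses form
$$\hat t_h(x)=\frac1{mh^2}\sum_{i>n_1}r\Big(\frac{Y_i-x}{h}\Big).$$
With $\Delta_h^3f(x)=f(x+3h)-3f(x+2h)+3f(x+h)-f(x)$, its mean is
$$t_h(x)=h^{-2}\int_0^h\Delta_h^3f(x-3h+z)\,dz.\tag{2}$$
Thus $\hat t_h(x)$ measures a kink of $f$ at $x$.

A second bandwidth $b$ defines blocks centred at the points $a\in b\mathbb Z$. For the block $(a,b)$ put $K_a(x)=(1-|x-a|/b)_+$ and $\langle\varphi\rangle=b^{-1}\int K_a\varphi$. For a bounded function $u$ and a point $v$, define
$$s=\langle(b^2+u^2)^{1/2}\rangle,\qquad D(x)=\frac{s^2}{s^2+u(x)^2},$$
$$U_{a,b}(v,u)=\frac b{s^2}K_a(v)\arctan\frac{u(v)}s,\qquad V_{a,b}(v,u)=\frac b{s^3}\int_{-\infty}^vK_a(x)\{\langle D\rangle-D(x)\}\,dx.\tag{3}$$
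Both $U_{a,b}$ and $V_{a,b}$ vanish when $|v-a|\ge b$.

We use all the bandwidth pairs
$$b\in\mathcal B=\{2^{-l}:l\in\mathbb N,\ \epsilon^{-3/5}n^{-1/5}\le2^{-l}\le\epsilon\},\qquad h=(nb^2)^{-1/3}.\tag{4}$$
For $\epsilon\le1$ they satisfy $n^{-1/3}\le h\le\min(\epsilon b,n^{-1/5})$. Let $\hat U$ and $\hat V$ be the sums of $U_{a,b}(\tilde\nu,\hat t_h)$ and $V_{a,b}(\tilde\nu,\hat t_h)$ over $b\in\mathcal B$ and $a\in b\mathbb Z$. At most two blocks contribute for each $b$. The new estimator $\tilde\mu$ is
$$\tilde\mu_1=\hat\mu_1-\frac{c_0}n\hat e_2\hat U,\qquad \tilde\mu_2=\hat\mu_2+\frac{c_0}n(\hat e_1\hat U-\lambda\hat V),\qquad \tilde\mu_j=\hat\mu_j\quad(j\ge3).\tag{5}$$

The motivation is as follows. The influence function of $\hat\mu_1$ has a kink at $\nu_1$, so $\hat t_h(\nu_1)$ can serve as a control variate. Two difficulties arise.

First, $\nu_1$ must be estimated, and for a rough density this can cancel the benefit. The contrast $e_2\hat\mu_1-e_1\hat\mu_2$ is asymptotically uncorrelated with $\tilde\nu$, so we apply $\hat U$ in the direction $(e_2,-e_1)$.

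Second, $f$ may be smooth on average but rough at $\nu_1$ itself. The benefit of $U_{a,b}$ is proportional to $D(\tilde\nu)$, which is then small. The term $V_{a,b}$ uses the correlation between $\hat\mu_2$ and $\tilde\nu$ to exchange $D(\tilde\nu)$ for its block average, which is never small.

Both steps need the second level. The normalization by $s$ borrows from blockwise Stein shrinkage, and the bounded correction from Efron and Morris (1971). The function $V_{a,b}$ plays the role of a corrector in homogenization (Bensoussan, Lions and Papanicolaou, 1978).

## 3. MAIN RESULTS

Fix $M>1$ and $0<\delta<\min(p_d,1-p_1)$, and let $J_j=[\nu_j-\delta,\nu_j+\delta]$. We use three conditions.

(i) The losses are independent with density $f$, and $EY_1^4\le M$. On each $J_j$, $f$ is continuous and $1/M\le f\le M$.

(ii) $|f(x)-f(y)|\le\omega(|x-y|)$ on $J_1$, where $\omega$ is nondecreasing and $\omega(0+)=0$.

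(iii) For each $j$ and $0<h<2\delta/3$, the $L^q$ norm of $\Delta_h^3f$ on $[\nu_j-\delta,\nu_j+\delta-3h]$ is at most $Lh^\beta$.

Throughout, $0<\beta<3$, $1\le q\le\infty$ and $L>0$. Condition (iii) describes a local ball in the Besov space $B^\beta_{q,\infty}$. For $q=\infty$ and noninteger $\beta$, this is Hölder smoothness. Let $\mathcal F(\beta,q,L)$ be the class of densities satisfying (i) and (iii), and put
$$\Gamma_n=\sup_T\inf_{f\in\mathcal F(\beta,q,L)}G_f(T),\qquad \kappa=\frac{2(\beta-1)}{2\beta+1+3/q}.$$
The supremum is over all estimators, so $\Gamma_n\ge0$. The first theorem limits what any of them can achieve.

**Theorem 1.** For every fixed $d\ge1$,
$$\Gamma_n=\begin{cases}O(1),&\beta<1,\\ O(\log^2n),&\beta=1,\\ O(n^\kappa),&1<\beta\le2+1/q.\end{cases}$$

At one level the limit is much stricter.

**Theorem 2.** Let $d=1$. If $\beta<2+1/q$, then $\Gamma_n=O(1)$. The same holds for $\beta=2+1/q$ if $L$ exceeds a constant depending only on $p_1$.

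Enlarging the model can only lower $\Gamma_n$. Both theorems therefore hold for any time series model that contains these independent sequences, such as a class of geometrically mixing processes with marginal densities in $\mathcal F(\beta,q,L)$.

The next theorem evaluates (5) without assuming (iii).

**Theorem 3.** Let $d\ge2$. There are tuning constants and constants $c,C>0$, depending only on $M$, $\delta$ and the levels, with the following property. For each $\omega$ there is an $n_0$ such that, for all $n\ge n_0$ and all $f$ satisfying (i) and (ii),
$$G_f(\tilde\mu)\ge c\max_{b\in\mathcal B}\,b^{-2}\Big\{1+b^{-2}\int_{\nu_1-3b}^{\nu_1+3b}|t_h(x)|\,dx\Big\}^{-3}-C,\tag{6}$$
where $h=(nb^2)^{-1/3}$.

In particular $G_f(\tilde\mu)\ge-C$, so the estimator loses at most a bounded number of observations under (i) and (ii). Section 4 derives the following consequences.

**Corollary 1.** Let $d\ge2$.

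(a) If $1<\beta\le2+1/q$, then $\Gamma_n\asymp n^\kappa$. The estimator $\tilde\mu$, which does not depend on $(\beta,q,L)$, attains this order on each of these classes.

(b) If (i) holds and $f$ is absolutely continuous on $J_1$, then $G_f(\tilde\mu)\to\infty$.

For $\beta=2$ the results are as follows.

| $q$ | The class contains densities with | $\Gamma_n$, one level | Order of $\Gamma_n$, two or more levels |
|---|---|---|---|
| $\infty$ | $f''$ bounded | $O(1)$ for large $L$ | $n^{2/5}$ |
| $2$ | $f''$ square integrable | $O(1)$ | $n^{4/13}$ |
| $1$ | $f'$ of bounded variation | $O(1)$ | $n^{1/4}$ |

Thus no estimator gains $n^{2/3}$ uniformly on these classes, at any fixed number of levels.

The unknown threshold is essential to these rates. Suppose instead that the targets are $E(Y_1-x_j)_+$ at the fixed points $x_j=1-p_j$. The densities proportional to $\exp\{\sum_j\theta_j(y-x_j)_+\}$ on $[0,1]$ have first derivatives of size and total variation $O(|\theta|)$. For small $\theta$ they therefore lie in $\mathcal F(\beta,q,L)$ whenever $\beta\le1+1/q$. Their scores are exactly the influence functions of the targets, so the proof of Lemma 2 below bounds the uniform gain over the sample means by a constant. In the last row of the table, fixed thresholds allow a gain of $O(1)$, while two VaR thresholds allow $n^{1/4}$.

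## 4. BANDWIDTH SELECTION

Inequality (6) holds with the best pair of bandwidths in (4), so no pair has to be selected from the data. Finding that pair proves Corollary 1.

Let $1<\beta\le2+1/q$ and $f\in\mathcal F(\beta,q,L)$. On an interval, $B^\beta_{q,\infty}$ embeds continuously in each Hölder space of positive order less than $\min(1,\beta-1/q)$ (Triebel, 1983, Chapter 3). Hence (ii) holds with a common $\omega$. The proof of Theorem 3 takes $\epsilon\le\delta/6$, so (2), (iii) and Hölder's inequality give
$$b^{-2}\int_{\nu_1-3b}^{\nu_1+3b}|t_h|\le6L\,h^{\beta-1}b^{-1-1/q}.$$
The right side is bounded when $b$ and $h$ have the orders
$$b^\star=n^{-\kappa/2},\qquad h^\star=n^{-(1-\kappa)/3},\tag{7}$$
because $(h^\star)^{\beta-1}=(b^\star)^{1+1/q}$.

The restriction $1<\beta\le2+1/q$ means that $0<\kappa\le2/5$. Therefore $\mathcal B$ contains a value of order $b^\star$, and (6) gives a gain of at least a constant times $n^\kappa$ for large $n$. With Theorem 1 this proves (a). The two bandwidths in (7) have different orders unless $\beta=2+1/q$.

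For (b), fix a dyadic $b\le\epsilon$. It belongs to $\mathcal B$ for large $n$, and the corresponding $h$ tends to zero. Continuity of translation in $L^1$, applied to $f'$, gives $\|\Delta_h^3f\|_1=o(h)$ near $\nu_1$. The integral in (6) thus tends to zero, and $\liminf G_f(\tilde\mu)\ge cb^{-2}-C$. Letting $b\to0$ proves (b).

These results concern orders of magnitude, and the tuning constants have not been calibrated for small samples. We have not extended Theorem 3 to dependent losses, nor found the exact order for $d\ge2$ at $\beta=1$.

## APPENDIX: Technical Details

We give five lemmas and then prove the theorems. Throughout, $n$ is large, and $c,C$ denote positive constants that may change from line to line. They depend only on $M$, $\delta$ and the levels, except in the proofs of Theorems 1 and 2, where they may also depend on $\beta,q,L$.

Under (i), $|\nu_j|$ and $|\mu_j|$ are at most $(M/\delta)^{1/4}$, and $e_j\ge\delta^2/(2M)$. We take $\bar e=2(M/\delta)^{1/4}$, so that $e_j\le\bar e$. Put
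$$\psi_j(y)=p_j^{-1}(y-\nu_j)_+-e_j,\qquad S_j=\sum_{i=1}^n\psi_j(Y_i),\qquad W_j=n(\hat\mu_j-\mu_j)-S_j.$$
Then $E\psi_j(Y_1)=0$ and $ES_j^4\le Cn^2$. If $T=\hat\mu-g/n$, then
$$G_f(T)=\sum_jE\{2g_j(S_j+W_j)-g_j^2\}.\tag{A.1}$$

**Lemma 1.** Under (i), $EW_j^2\le C$, $E(\hat e_j-e_j)^4\le Cn^{-2}$, and
$$P(|\hat\nu_j-\nu_j|>x)\le2\exp(-2nx^2/M^2)\qquad(0<x\le\delta).\tag{A.2}$$

*Proof.* Drop the index $j$. Hoeffding's inequality gives (A.2). If $|\hat\nu|>x$, then at least $n\delta$ losses exceed $x$ in absolute value. For $x^4\ge M$ this has probability at most $2^n(M/x^4)^{n\delta}$, so $E\hat\nu^8\le C$. With (A.2) and the Cauchy–Schwarz inequality, this gives $E(\hat\nu-\nu)^4\le Cn^{-2}$.

Let $k=\lceil np\rceil$. Following Rockafellar and Uryasev (2000), put $H(v)=v+k^{-1}\sum_i(Y_i-v)_+$. This convex function attains its minimum $\hat\mu$ at $\hat\nu$, so
$$0\le H(\nu)-\hat\mu\le|H'(\nu)|\,|\hat\nu-\nu|.$$
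Here $H'(\nu)=1-k^{-1}\#\{i:Y_i>\nu\}$ is bounded and has fourth moment $O(n^{-2})$. Also,
$$H(\nu)-\mu-S/n=\{k^{-1}-(np)^{-1}\}\sum_i(Y_i-\nu)_+$$
has fourth moment $O(n^{-4})$. Hence $EW^2\le C$ and $E(\hat\mu-\mu)^4\le Cn^{-2}$. Truncation at $\bar e$ does not increase the error of $\hat\mu-\hat\nu$. □

The next lemma is a form of the van Trees inequality with variable directions (Gill and Levit, 1995). It uses the cosine prior found in Bickel (1981).

**Lemma 2.** Let $f_\theta$, for $\theta$ in a finite product $\prod_k[-\alpha_k,\alpha_k]$, be densities on $[0,1]$ satisfying (i). Suppose $\theta\mapsto\log f_\theta\in C[0,1]$ is continuously differentiable. Give $\theta$ the density $w(\theta)=\prod_k\alpha_k^{-1}\cos^2\{\pi\theta_k/(2\alpha_k)\}$. Put $\zeta_k=\partial_k\log w$, so that $E\zeta_k^2=\pi^2/\alpha_k^2$. For Lipschitz functions $c_{jk}(\theta)$, let
$$\rho_j=\psi_j-\sum_kc_{jk}\partial_k\log f_\theta,\qquad X_j=\sum_k(c_{jk}\zeta_k+\partial_kc_{jk}),$$
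where $\psi_j$ is computed under $f_\theta$. Then every estimator $T$ satisfies
$$\inf_\theta G_{f_\theta}(T)\le C+3\sum_jE\Big(X_j^2+n\int\rho_j^2f_\theta\Big).$$

*Proof.* Projecting $T$ onto $[0,1]^d$ does not lower its gain, so we may assume that $g=n(\hat\mu-T)$ is bounded. Then
$$E_\theta(g_jS_j)=\sum_kc_{jk}\partial_kE_\theta g_j+E_\theta\Big\{g_j\sum_i\rho_j(Y_i)\Big\}.$$
Multiply by $w$, which vanishes on the boundary, and integrate by parts. By (A.1), the average gain is $\sum_jE(2g_j\Xi_j-g_j^2)$, where $\Xi_j=-X_j+\sum_i\rho_j(Y_i)+W_j$. This is at most $\sum_jE\Xi_j^2$. Since $\int\rho_jf_\theta=0$, Lemma 1 completes the proof. □

For a fixed block $(a,b)$, write $U,V$ for the functions in (3), and put
$$A=bs^{-2}K_a(v),\qquad Z=bs^{-3}K_a(v),\qquad[\eta]=b^{-1}\int_{a-b}^{a+b}|\eta|.$$
Since $s\ge b$, we have $A\le b^{-1}$ and $Z\le b^{-2}$. Dots denote derivatives with respect to $u$ in the direction of a bounded function $\eta$.

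**Lemma 3.**

(a) $\langle D\rangle\ge1/10$, $|U|+|V|\le CA$, and $\partial V/\partial v=Z\{\langle D\rangle-D(v)\}$ for almost every $v$.

(b) $|\dot U-ZD(v)\eta(v)|+|\dot V|\le CZ[\eta]$.

(c) If $|\eta|\le|u|$ on $[a-b,a+b]$, then $|\dot U|+|\dot V|\le CA$.

(d) $|\ddot U|+|\ddot V|\le CAb^{-2}\{\eta(v)^2+[\eta^2]\}$.

*Proof.* Since $\langle|u|\rangle\le s$, the set where $|u|\le2s$ has weight at least $1/2$. On this set $D\ge1/5$.

Write $V=bs^{-3}I$. The integrand of $I$ has total integral zero for every $u$. Up to sign, $I$ is therefore the integral between $v$ and the nearer end of the block, where $K_a(x)\le K_a(v)$. Consequently
$$|I|\le bK_a(v),\qquad|\dot I|\le3bK_a(v)[\dot D],\qquad|\ddot I|\le3bK_a(v)[\ddot D].$$
This proves (a).

Direct differentiation gives $|\dot s|\le\langle|\eta|\rangle\le[\eta]$ and $|\ddot s|\le[\eta^2]/b$. In case (c), $|\dot s|\le s$. The functions $\arctan(u/s)$ and $s^2/(s^2+u^2)$ are the polar angle of $(s,u)$ and its squared cosine. Their partial derivatives of order $k=1,2$ are thus bounded by $C(s^2+u^2)^{-k/2}$. Also $\partial_u\arctan(u/s)=D/s$. The chain rule, with $s\ge b$ and $[\eta]^2\le2[\eta^2]$, now gives (b)–(d). □

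In the next two lemmas $d\ge2$ and $\nu=\nu_1$. Let $\delta_0=\min\{\delta,(p_1-p_2)/M\}$, so that $\nu_2-\nu\ge\delta_0$, and assume $\epsilon\le\delta_0/6$. Put $\psi_*=e_2\psi_1-e_1\psi_2$ and $S_*=e_2S_1-e_1S_2$. Then
$$\psi_*(y)=e_2p_1^{-1}(y-\nu)_+\quad\text{and}\quad\psi_2(y)=-e_2\qquad\text{for }y\le\nu+\delta_0.\tag{A.3}$$
We split each sum as $S=S'+S''$, where $S'$ runs over the first $n_1$ losses and $S''$ over the rest.

**Lemma 4.** Assume (i) and (ii). Let $b\in\mathcal B$, $|v-\nu|\le n^{-2/5}$ and $K_a(v)>0$. Evaluate $U,V,A,Z,D$ at $u=\hat t_h$. For $n$ beyond a bound depending on $\omega$ and $\epsilon$,
$$E(US_*'')\ge c_1E\{ZD(v)\}-R\quad\text{and}\quad|E(VS_2'')|\le R,$$
where $R=C(\epsilon EZ+EA+\epsilon^{-3}b^2)$. The positive constants $c_1,C$ do not depend on $\epsilon$ or $\omega$.

*Proof.* Only points $x\in[a-b,a+b]$ and losses within $3h$ of them affect $U$ and $V$. They all lie within $6b\le\delta_0$ of $\nu$, where (A.3) holds and $f\le M$.

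Let $\eta(x)=r\{(Y_n-x)/h\}/(mh^2)$ and $u=\hat t_h-\eta$. Then $u$ is independent of $Y_n$. Since $nh^3b^2=1$, on the block we have
$$|\eta|\le6b^2h,\qquad mE\eta(x)^2\le Cb^2,\qquad E\{u(x)-t_h(x)\}^4\le Cb^4.\tag{A.4}$$
The last bound follows from the first two by expanding the fourth moment of an independent sum. The first bound shows that $A$, $Z$ and $D(v)$ change by a factor $1+o(1)$, uniformly, along the segment from $u$ to $\hat t_h$. We may therefore evaluate them at $u$.

Let $(\Phi,\psi,S'')$ be $(U,\psi_*,S_*'')$ or $(V,\psi_2,S_2'')$. Exchangeability and $E\psi(Y_n)=0$ give
$$E\{\Phi(\hat t_h)S''\}=mE\big[\psi(Y_n)\{\Phi(u+\eta)-\Phi(u)\}\big].$$
Expand $\Phi$ to first order. By Lemma 3(d) and (A.4), the remainder contributes at most $CEA$. By linearity and independence, the first-order term is the expected derivative of $\Phi$ at $u$ in the direction $\gamma(x)=mE\{\psi(Y_n)\eta(x)\}$. Decompose this direction as
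$$\gamma=\psi u+\psi\,(t_h-u)+\gamma_0,\qquad\gamma_0(x)=h^{-1}\int r(z)\{\psi(x+hz)-\psi(x)\}f(x+hz)\,dz.$$

The part $\psi u$ contributes at most $CEA$, by Lemma 3(c).

By Lemma 3(b), the second part contributes at most $CE(Z\xi)$, where $\xi=|u(v)-t_h(v)|+[u-t_h]$. Since $Z\xi\le\epsilon Z+\epsilon^{-3}b^{-2}\xi^4$, (A.4) bounds this by $C(\epsilon EZ+\epsilon^{-3}b^2)$.

For $\psi=\psi_2$, (A.3) gives $\gamma_0=0$ on the block, which proves the second assertion. For $\psi=\psi_*$, (A.3), (ii) and $\int r=0$ give
$$\gamma_0(x)=\frac{e_2}{p_1}f(x)\,\chi\Big(\frac{x-\nu}h\Big)+O\{\omega(3h)\},\qquad\chi(y)=\int r(z)(z+y)_+\,dz.$$
The function $\chi$ is continuous and $\chi(0)=1/2$. It vanishes outside $(-1,3)$, because $r$ annihilates linear functions. Hence $[\gamma_0]\le C\{h/b+\omega(3h)\}\le C\epsilon$. Moreover $|v-\nu|/h\le n^{-1/15}$, so $\gamma_0(v)$ is bounded below by a positive constant. Lemma 3(b) now gives the first assertion. □

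From now on, evaluate $A,Z,D$ at $(v,u)=(\tilde\nu,\hat t_h)$, and let $\sum A$ and $\sum Z$ run over all blocks. By (4),
$$\sum A\le Cn^{1/5},\qquad\sum Z\le Cn^{2/5}.\tag{A.5}$$
Let $\mathcal E=\{|\tilde\nu-\nu|\le n^{-2/5}\}$. By (A.2), $P(\mathcal E^c)\le2\exp(-cn^{1/5})$. Hence $\mathcal E^c$ contributes $o(1)$ to the expectation of any variable whose second moment grows polynomially in $n$.

**Lemma 5.** Under (i), there are $c_2,C_2>0$, not depending on $\epsilon$, such that
$$|E(\hat US_*')|\le CE\sum A+C,\qquad E(\hat VS_2')\ge E\Big[1_{\mathcal E}\sum Z\{c_2-C_2D(\tilde\nu)\}\Big]-C.$$

*Proof.* Condition on the last $m$ losses, so that $\hat U$ and $\hat V$ are functions of $\tilde\nu$ alone. Let $k$ be the rank of $\tilde\nu$ from below among the first $n_1$ losses. Its density is $\varrho f$, where
$$\varrho(v)=n_1P\{\mathrm{Bin}(n_1-1,F(v))=k-1\}.$$
For $\psi=\psi_*$ or $\psi_2$, put $\Psi(v)=\int_v^\infty\psi f=-\int_{-\infty}^v\psi f$. Given $\tilde\nu=v$, the losses below and above $v$ are samples from the two truncated distributions. Therefore
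$$E(S'\mid\tilde\nu=v)=\psi(v)+\Psi(v)\frac{(n_1-1)F(v)-(k-1)}{F(v)\{1-F(v)\}}.\tag{A.6}$$

Take $\psi=\psi_*$ and $|v-\nu|\le n^{-2/5}$. Then (A.3) gives $|\Psi(v)|\le Cn^{-4/5}$, and the fraction in (A.6) is $O(n^{3/5})$. So (A.6) is bounded, and Lemma 3(a) gives the first assertion.

Now take $\psi=\psi_2$. The right side of (A.6), multiplied by $\varrho f$, equals $-(\Psi\varrho)'$. The function $\hat V$ is bounded and Lipschitz, and $\Psi$ vanishes at $\pm\infty$. Integration by parts shows that the conditional mean of $\hat VS_2'$ is $\int\hat V'\Psi\varrho\,dv$.

On $|v-\nu|>n^{-2/5}$, Hoeffding's inequality gives $\varrho\le n\exp(-cn^{1/5})$. Also $|\hat V'|\le Cn^{2/5}$ and $\int|\Psi|\le E|\psi_2(Y_1)(Y_1-\nu)|\le C$. This region therefore contributes $o(1)$.

The rest of the integral is the conditional mean of $1_{\mathcal E}\hat V'(\tilde\nu)\Psi(\tilde\nu)/f(\tilde\nu)$. On $\mathcal E$ the ratio $\Psi/f=e_2F/f$ lies between two positive constants. Lemma 3(a) gives the second assertion. □

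### Proof of Theorem 1

We apply Lemma 2 to log-densities that are rough at all scales between $h$ and $b$, in a window of width of order $b$ around each VaR.

If $\beta>1$, take $b=b^\star$ and $h=2^{-l_*}b\in(h^\star/2,h^\star]$ for an integer $l_*\ge0$. This is possible because $h^\star\le b^\star$. If $\beta\le1$, take $b=1$ and $h=2^{-l_*}\asymp n^{-1/3}$. In both cases $b^{\beta-1/q}\le1$. Put $h_l=2^{-l}b$.

*Step 1: an expansion of the kink.* Let $N$ be the centred cubic B-spline, supported on $[-2,2]$. It is nonnegative and satisfies
$$\sum_kN(y-k)=1,\qquad\sum_kkN(y-k)=y,\qquad N(y/2)=\frac18\sum_{i=-2}^2\binom4{i+2}N(y-i).$$
Fix $j$ and suppress it in the notation. Put $o=1-p_j-b/2$, $x_{lk}=o+kh_l$, $N_{lk}(y)=N\{(y-x_{lk})/h_l\}$, and
$$Q_l^v=\sum_k(x_{lk}-v)_+N_{lk}.$$
The first two identities give
$$|Q_{l_*}^v(y)-(y-v)_+|\le2h\,1\{|y-v|\le2h\}.\tag{A.7}$$
For $o<v<o+b$, telescoping and the third identity give
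$$Q_{l_*}^v=\frac{o+b-v}bQ_0^o+\frac{v-o}bQ_0^{o+b}+\sum_{l=1}^{l_*}\sum_kd_{lk}(v)N_{lk}.\tag{A.8}$$
Here $d_{lk}(v)$ is a multiple of a central second difference of $(\cdot-v)_+$ at $x_{lk}$. The factor and step are $-1/2$ and $h_l$ for odd $k$, and $-1/8$ and $2h_l$ for even $k$. Thus $|d_{lk}|\le Ch_l$, the Lipschitz constant of $d_{lk}$ is at most $C$, and $d_{lk}(v)=0$ unless $|v-x_{lk}|<2h_l$. Only knots in $[o-b,o+2b]$ are needed.

*Step 2: the family.* For each $j$, give $Q_0^o$ and $Q_0^{o+b}$ free coefficients in $[-\tau b,\tau b]$, where $\tau$ is a small constant. For $1\le l\le l_*$ and $x_{lk}\in[o-b,o+2b]$, give $N_{lk}$ a free coefficient in $[-\alpha_l,\alpha_l]$, where
$$\alpha_l=\tau b^{-1/q}h_l^\beta.$$
Let $\theta$ collect these coefficients. Let $\ell=\ell_0+\dots+\ell_{l_*}$ be the resulting sum, grouped by scale, and let $f_\theta\propto e^\ell$ on $[0,1]$.

We have $\|\ell\|_\infty\le C\tau$ and $\|\ell\|_1\le C\tau b$. Hence $|\nu_j-(1-p_j)|\le C\tau b$. For small $\tau$ it follows that $o<\nu_j<o+b$, $J_j\subset[0,1]$, and (i) holds.

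To check (iii), suppose $\varphi'$ is Lipschitz and both the supremum norm and the total variation of $\varphi''$ are at most $B$. Then $\|\Delta_x^3\varphi\|_\infty\le2Bx^2$ and $\|\Delta_x^3\varphi\|_1\le Bx^3$, so
$$\|\Delta_x^3\varphi\|_q\le2Bx^{2+1/q}.\tag{A.9}$$
This applies to $\varphi=e^{\ell_0}$ with $B=C\tau$.

Next write $e^\ell=e^{\ell_0}+\sum_{l\ge1}\varphi_l$, where $\varphi_l=e^{\ell_0+\dots+\ell_{l-1}}(e^{\ell_l}-1)$. The support of $\varphi_l$ has measure at most $Cb$, and $|\varphi_l^{(i)}|\le C\alpha_lh_l^{-i}$ for $0\le i\le3$. Since $0<\beta<3$,
$$\sum_{l\ge1}\|\Delta_x^3\varphi_l\|_q\le C\tau\sum_{l\ge1}h_l^\beta\min\{1,(x/h_l)^3\}\le C\tau x^\beta.$$
As $\beta\le2+1/q$, we can now fix $\tau$ so that every $f_\theta$ lies in $\mathcal F(\beta,q,L)$.

*Step 3: the bound.* For the $j$-th level in Lemma 2, use the coefficients in (A.8) at $v=\nu_j(\theta)$, divided by $p_j$. Use zero for the functions attached to other levels. Then $\rho_j$ is the centred version of $\{(\cdot-\nu_j)_+-Q_{l_*}^{\nu_j}\}/p_j$. By (A.7), $\int\rho_j^2f_\theta\le Ch^3$.

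If a coordinate of $\theta$ multiplies the function $\phi$, the corresponding derivative of $\nu_j$ is
$$\mathrm{Cov}_\theta\{\phi(Y_1),1(Y_1>\nu_j)\}/f_\theta(\nu_j)=O(\|\phi\|_1).\tag{A.10}$$
The two coarse coordinates therefore contribute at most $C/b$ to the $L^2$ norm of $X_j$. At a scale $l\ge1$ at most five knots contribute, and the terms $\partial_kc_{jk}$ sum to $O(h_l)$.

The remaining terms need care, because the contributing knots depend on $\theta$. Let $\nu_j^{lk}$ be the VaR after the coefficient of $N_{lk}$ is set to zero. It is independent of the corresponding prior score $\zeta_{lk}$. By (A.10), $|\nu_j^{lk}-\nu_j|\le Ch_l$. Hence
$$E\Big\{\sum_kd_{lk}(\nu_j)\zeta_{lk}\Big\}^2\le Ch_l^2\sum_kE\zeta_{lk}^2\,P(|\nu_j^{lk}-x_{lk}|\le Ch_l)\le\frac{Ch_l^2}{\alpha_l^2}.$$
The last step holds because only a bounded number of knots lie within $Ch_l$ of $\nu_j$.

Minkowski's inequality and Lemma 2 now give
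$$\Gamma_n\le C\Big\{b^{-2}+\Big(b^{1/q}\sum_{l=1}^{l_*}h_l^{1-\beta}\Big)^2+nh^3\Big\}.$$
For $\beta>1$ each term is $O(n^\kappa)$, by (7). For $\beta\le1$ the first and last terms are bounded. The sum over $l$ is $O(1)$ when $\beta<1$ and $O(\log n)$ when $\beta=1$. □

### Proof of Theorem 2

We use a curve whose score equals the influence function at every point. This is a universal least favourable submodel in the sense of van der Laan and Gruber (2016). The moving VaR spreads out the kink, which keeps the curve inside the class.

Write $p=p_1$. For $\ell\in C[0,1]$, let $\nu(\ell)$ be the VaR of the density proportional to $e^\ell$. This map is Lipschitz on the unit ball. By Picard's theorem, the equation
$$\ell_\theta(y)=p^{-1}\int_0^\theta\{y-\nu(\ell_z)\}_+\,dz$$
has a continuously differentiable solution for small $|\theta|$. Let $f_\theta\propto e^{\ell_\theta}$ have VaR $\nu_\theta$ and mean excess $e_\theta$. Then $\partial_\theta\log f_\theta=\psi_1$, computed under $f_\theta$.

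Differentiating $\int_0^{\nu_\theta}f_\theta=1-p$ gives
$$\nu_\theta'=(1-p)e_\theta/f_\theta(\nu_\theta).$$
This derivative is Lipschitz in $\theta$ and lies between two positive constants. A change of variable shows that $\partial_y^2\ell_\theta$ equals $\mathrm{sign}(\theta)/(p\nu_z')$ at $y=\nu_z$, for $z$ between $0$ and $\theta$, and vanishes elsewhere.

The second derivative of $f_\theta$ therefore has supremum norm and total variation bounded by a constant depending only on $p$. Also $\|f_\theta-1\|_\infty\le C|\theta|$. By (A.9),
$$\|\Delta_x^3f_\theta\|_q\le C\min(x^{2+1/q},|\theta|)\le C|\theta|^{1-\beta/(2+1/q)}x^\beta,$$
where $C$ depends only on $p$. Under either hypothesis of the theorem, there is thus an $\alpha>0$, independent of $n$, such that $f_\theta\in\mathcal F(\beta,q,L)$ for $|\theta|\le\alpha$. Lemma 2, with $c_{11}=1$ and $\rho_1=0$, gives $\Gamma_n\le C+3\pi^2/\alpha^2$. □

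### Proof of Theorem 3

Put $\Lambda=\sum Z$. Each block satisfies $A\le\min(b^{-1},b^{1/3}\Lambda^{2/3})$, and at most two blocks contribute for each $b$. Use the first bound for $b\ge\Lambda^{-1/2}$ and the second for smaller $b$. Both sums are geometric, so
$$|\hat U|+|\hat V|\le C\sum A\le C\Lambda^{1/2}.\tag{A.11}$$

Condition on the first $n_1$ losses, and on $\mathcal E$ apply Lemma 4 with $v=\tilde\nu$. Sum over the blocks and add the bounds of Lemma 5. For $0<\lambda\le1$ this gives
$$E(\hat US_*+\lambda\hat VS_2)\ge E\Big[1_{\mathcal E}\sum Z\{\lambda c_2-C\epsilon+(c_1-\lambda C_2)D(\tilde\nu)\}\Big]-CE\sum A-C\epsilon^{-3}.$$
Choose $\lambda=\min(1,c_1/C_2)$. Then fix $\epsilon\le\delta_0/6$ so that $C\epsilon\le\lambda c_2/2$. By (A.5) and (A.11),
$$E(\hat US_*+\lambda\hat VS_2)\ge\tfrac12\lambda c_2E\Lambda-C(E\Lambda)^{1/2}-C.\tag{A.12}$$

For the estimator (5), the vector $g=n(\hat\mu-\tilde\mu)$ satisfies $|g|\le Cc_0\Lambda^{1/2}$ and
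$$\sum_jg_jS_j=c_0(\hat US_*+\lambda\hat VS_2)+c_0\hat U\{(\hat e_2-e_2)S_1-(\hat e_1-e_1)S_2\}.$$
By Lemma 1 and the Cauchy–Schwarz inequality, the expression in braces has a bounded second moment. So does each $W_j$. For $c_0\le1$, (A.1) and (A.12) therefore give
$$G_f(\tilde\mu)\ge(c_0\lambda c_2-Cc_0^2)E\Lambda-C(E\Lambda)^{1/2}-C.$$
Fixing $c_0$ small enough yields $G_f(\tilde\mu)\ge cE\Lambda-C$.

Finally, fix $b\in\mathcal B$. On $\mathcal E$, each contributing block of width $b$ satisfies
$$s\le\bar s:=b+b^{-1}\int_{\nu-3b}^{\nu+3b}|\hat t_h|.$$
Since $\sum_aK_a(\tilde\nu)=1$, we have $\Lambda\ge b\bar s^{-3}$ on $\mathcal E$. The variable $\bar s$ is independent of $\mathcal E$. Also $\mathrm{Var}\,\hat t_h(x)\le Cb^2$ on the range of integration, so
$$E\bar s\le Cb+b^{-1}\int_{\nu-3b}^{\nu+3b}|t_h|.$$
Jensen's inequality gives $E\Lambda\ge P(\mathcal E)\,b\,(E\bar s)^{-3}$. This proves (6). □
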